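# The evaluation complexity of monotone variational inequalities under an arbitrary stopping norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider variational inequalities whose mapping is monotone and Lipschitz continuous in the Euclidean norm. The initial error is bounded in an arbitrary norm, and the residual is tested in a second arbitrary norm. We determine how many evaluations of the mapping a deterministic method needs to reach accuracy $\varepsilon$, up to a factor polylogarithmic in the normalized accuracy and independent of the dimension and of both norms. The answer is the least sum of two sequential fat-shattering dimensions, one for each norm, at scales whose product is $\varepsilon$ divided by the Lipschitz constant. The lower bound already holds for unconstrained co-coercive problems. The main tool is a dimension-free cutting-plane theorem for all symmetric convex bodies. Only evaluations are counted, and the work between them is unrestricted.

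*Keywords:* Variational inequalities; Projection methods; Co-coercive mappings; Stopping criteria; Oracle complexity

## 1. Introduction

Given a nonempty closed convex set $\Omega\subseteq\mathbb R^n$ and a mapping $F:\Omega\to\mathbb R^n$, the problem $\mathrm{VI}(F,\Omega)$ asks for $u^*\in\Omega$ with

$$F(u^*)\cdot(u-u^*)\ge0\qquad\forall u\in\Omega .$$

Equivalently, $0\in F(u^*)+N_\Omega(u^*)$, where $N_\Omega$ is the normal cone. We assume that $F$ is monotone and $L$-Lipschitz in the Euclidean norm $|\cdot|$. This covers co-coercive mappings with modulus $1/L$. A method may stop when it has found

$$y\in\Omega,\qquad g\in F(y)+N_\Omega(y),\qquad \|g\|\le\varepsilon, \tag{1}$$

where the user chooses the norm $\|\cdot\|$.

Li, Liao and Yuan [2] obtained two profitable directions from one evaluation of a co-coercive mapping. Yan, Han and Sun [1] combined these directions with optimized weights, and asked for a scheme that does not need the co-coercivity modulus. Their work raises the question of how much can be gained by combining everything that the evaluations reveal.

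For the Euclidean residual the answer is known. Anchored methods need $O(1/\varepsilon)$ evaluations [3,4], also for an unknown modulus in the unconstrained co-coercive case [5]. This is optimal in high dimension [6], even when derivatives are available [7]. The experiments of [1], however, stop when $\|\min\{u,F(u)\}\|_\infty$ is small. For $\Omega=\mathbb R^n_+$ this test is implied by (1) in the maximum norm, and the Euclidean lower bound does not determine its cost.

Mismatched norms have recently been studied for convex minimization, following a question of Guzmán [8]. Bullins, Guzmán, Martínez-Rubio and Molina [9] bound the complexity of Lipschitz minimization from above using the sequential fat-shattering dimension. The general lower bound they use involves the ordinary fat-shattering dimension, and they prove that the two dimensions nearly agree for $\ell_p$ balls. Smooth objectives on such balls are treated in [10,11].

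In this paper we settle the question for variational inequalities and every pair of norms, up to logarithms. Let $X,Y\subset\mathbb R^n$ be origin-symmetric convex bodies. Suppose that a solution lies in $u^0+X$ and that

$$\|g\|=\max_{w\in Y}g\cdot w .$$

By translation and scaling we take $u^0=0$ and $L=1$, with $X$ and $Y$ inside the Euclidean unit ball $B$. Let $Q(\varepsilon)$ be the least number of evaluations of $F$ with which a deterministic method, given $\Omega$, $X$ and $Y$, always achieves (1). Define $Q_0(\varepsilon)$ in the same way for the subclass in which $\Omega=\mathbb R^n$ and $F$ is co-coercive with modulus 1. With sfat as in Definition 2.1, put

$$\Delta(\varepsilon)=1+\min_{\rho\sigma=\varepsilon}\big[\operatorname{sfat}(X,\rho)+\operatorname{sfat}(Y,\sigma)\big].$$

Our main result, Theorem 4.2, states that for $0<\varepsilon\le1$

$$\frac{\Delta(\varepsilon)}{C\ln(2/\varepsilon)}\le 1+Q_0(\varepsilon)\le 1+Q(\varepsilon)\le C\,\Delta(\varepsilon)\ln^{15}(2/\varepsilon), \tag{2}$$

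where $C$ is an absolute constant. Thus the initial error and the stopping test contribute separately and symmetrically. For no pair of norms does co-coercivity, or the absence of constraints, save more than logarithmic factors.

The main step is Theorem 4.1, which shows that sequential fat-shattering controls the number of cutting planes needed for any symmetric convex body. As a by-product, we characterize the complexity of Euclidean-Lipschitz convex minimization over every such body, again up to logarithms.

Several ingredients are borrowed:

- sequential covers and their construction from mistakes [12,13];
- the Gaussian argument of Milman and Pisier [14];
- perturbed maximizers and their stability [16,17];
- the forward-backward-forward residual [18];
- accuracy certificates [19] and the transportation formula [20];
- resisting oracles [21].

Section 2 contains preliminaries and Section 3 describes the method. Section 4 proves the upper and lower bounds. Section 5 gives examples and consequences, and Section 6 concludes.

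## 2. Preliminaries

We write $\Pi_H$ for the orthogonal projection onto a subspace $H$ and $\gamma_H$ for a standard Gaussian vector in $H$. The support function of $S$ is $h_S(a)=\sup_{z\in S}a\cdot z$. The letter $C$ denotes absolute constants that may change from line to line. Throughout, $N$ is an integer larger than a suitable absolute constant, and $\lambda=\ln N$.

**Definition 2.1** (see [12]). A *tree* of depth $k$ assigns a vector $a_t\in B$ and a number $s_t$ to every sign string $(\chi_1,\dots,\chi_{t-1})$, $1\le t\le k$. It is *orthonormal* if the vectors along each branch are orthonormal. A set $S$ *$\rho$-shatters* the tree if for every $\chi\in\{\pm1\}^k$ some $z\in S$ satisfies

$$\chi_t(a_t\cdot z-s_t)\ge\rho,\qquad t=1,\dots,k .$$

The largest depth of a $\rho$-shattered tree is $\operatorname{sfat}(S,\rho)$.

Summing over $t$ and averaging over uniform signs gives

$$k\rho\le\mathbb E\,h_S\Big(\sum_t\chi_ta_t\Big). \tag{3}$$

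In particular, $\operatorname{sfat}(S,\rho)\le R^2/\rho^2$ when $S\subseteq RB$.

**Definition 2.2.** A *predictor* $\pi$ is a real function of finite sequences of vectors. It *follows* $z$ at scale $\alpha$ along $a_1,\dots,a_k$ if

$$|\pi(a_1,\dots,a_t)-a_t\cdot z|\le\alpha,\qquad t\le k .$$

For a subspace $V$, let $\mathcal N_V(S,\alpha)$ be the least size of a family of predictors such that every $z\in S$, along every sequence of length $N$ in $B\cap V^\perp$, is followed at scale $\alpha$ by some member. We omit $V$ when $V=\{0\}$.

This number is finite for bounded $S$, is zero for empty $S$, and is subadditive under unions. Adding predictors shows that

$$\mathcal N(S+S',\alpha+\alpha')\le\mathcal N(S,\alpha)\,\mathcal N(S',\alpha'). \tag{4}$$

In the next two lemmas $S\subseteq (N\alpha/20)B$. A set is *thin* along a unit vector $e$ if $e\cdot z$ varies by at most $\alpha/(8N)$ on it.

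**Lemma 2.1.** *Write $\mathcal N(\cdot)=\mathcal N_V(\cdot,\alpha)$.*

*(a) For every unit vector $e$, some $S'\subseteq S$ is thin along $e$ and has $\mathcal N(S')\ge N^{-2}\mathcal N(S)$.*

*(b) Suppose that $\mathcal N(S)\ge2$ and that $S$ is thin along orthonormal vectors $e_1,\dots,e_k\in V^\perp$, $k\le N$. Then there are a unit vector $g\in V^\perp$ orthogonal to all $e_i$, and subsets $S^+,S^-$ of $S$ thin along $g$, such that*

$$\mathcal N(S^\pm)\ge N^{-4}\mathcal N(S),\qquad g\cdot(z^+-z^-)\ge\alpha/2\quad(z^\pm\in S^\pm).$$

**Proof.** At most $N^2$ slabs of width $\alpha/(8N)$ cover $S$, which gives (a).

For (b), let $U=\operatorname{span}\{e_i\}$ and fix $z_0\in S$. Then $|\Pi_U(z-z_0)|\le\alpha/8$ on $S$. For each unit $g\perp U+V$, take the subset $S_g$ from (a) and a value $s(g)$ of $g\cdot z$ on it. Put

$$T_g=\{z\in S:|g\cdot z-s(g)|>3\alpha/4\}.$$

Write $a\in B\cap V^\perp$ as $\Pi_Ua+bg$ with $0\le b\le1$. Let $\pi_0$ predict $\Pi_Ua\cdot z_0+b\,s(g)$ when the current vector is $a$. Its error exceeds $\alpha$ only if $b>0$ and $z\in T_g$.

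Let $m=\max_g\mathcal N(T_g)$. For $t\le N$ and $i\le m$, form a predictor that uses $\pi_0$ before time $t$. From time $t$ on, it uses the $i$th member of an optimal family for $T_g$, where $g$ is determined by $a_t$; if there is no such member it acts arbitrarily. Considering the first error of $\pi_0$ gives $\mathcal N(S)\le1+Nm$.

Hence $\mathcal N(T_g)\ge\mathcal N(S)/(2N)$ for some $g$. Apply (a) to $T_g$. The resulting subset and $S_g$ are the required pair. □

**Lemma 2.2.** *Let $k\le N$.*

*(a) If $\mathcal N_V(S,\alpha)\ge N^{4k}$, then $S$ $(\alpha/4)$-shatters an orthonormal tree of depth $k$ with vectors in $V^\perp$.*

*(b) If $\operatorname{sfat}(S,2\alpha)\ge k$, then $\mathcal N(S,\alpha)\ge2^k$.*

**Proof.** For (a), apply Lemma 2.1(b) recursively. For (b), a predictor that follows the point associated with a branch determines the signs of that branch one after another. Different branches therefore need different predictors. □

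We use two classical results, both found in [15].

**Lemma 2.3.** *(a) (Sudakov.) A bounded set $S\subset H$ can be partitioned into at most $\exp\big(C(\mathbb Eh_S(\gamma_H))^2/r^2\big)$ sets of diameter at most $r$.*

*(b) (Pisier.) Let $K$ be a symmetric convex body with norm $\|\cdot\|_K$ and $B\subseteq K\subseteq DB$. If $z:H\to K$ is measurable and $\Lambda=\mathbb E[z(\gamma_H)\gamma_H^T]$, then $\mathbb E\|\Lambda\gamma_H\|_K\le C\ln(1+D)$.*

## 3. The algorithm

The *cutting game* on a convex body $K$ with margin $r$ is played as follows. In round $k$ the player proposes $x^k\in K$, and the opponent replies with a unit vector $a_k$. Only the points $z\in K$ with

$$a_k\cdot(x^k-z)\ge r$$

survive the round. The player wins when no point has survived all rounds so far. An *optimal strategy* minimizes the worst-case number of rounds. It depends only on $K$ and $r$.

**Algorithm 3.1.**

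**S0.** Given $\omega\in(0,1]$, choose $\rho,\sigma\in[\omega/2,2]$ with $\rho\sigma=\omega$ attaining $\Delta(\omega)$. Set

$$K_*=\frac{X}{2400\rho}+\frac{Y}{2400\sigma}+15B,\qquad u=v=0,\qquad r=4800\rho .$$

**S1.** (generate directions) Play an optimal strategy on $u+rK_*$ with margin $r$. For each proposed point $x^k$ compute

$$\begin{aligned}
y^k&=P_\Omega\big[x^k-\tfrac12F(P_\Omega x^k)+v\big],\qquad e^k=x^k-y^k,\\
d^k&=e^k+\tfrac12\big(F(y^k)-F(P_\Omega x^k)\big),
\end{aligned}\tag{5}$$

where $P_\Omega$ is the projection onto $\Omega$. Use $d^k/|d^k|$ as the reply, or any unit vector if $d^k=0$.

**S2.** (combine directions) Put $\ell_k(z)=d^k\cdot(y^k-z)+|e^k|^2/4$. Choose weights $\mu_k\ge0$ with sum 1 that minimize $\max_{z\in u+rK_*}\sum_k\mu_k\ell_k(z)$. Set

$$u:=\sum_k\mu_ky^k,\qquad v:=v+\sum_k\mu_kd^k .$$

**S3.** If $r>\omega$, set $r:=r/3$ and go to S1. Otherwise compute $y,d$ from (5) at $x=u$, and return $y$ and $g=2(v+d)$.

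**Remark 3.1.** The restriction on $\rho,\sigma$ in S0 loses nothing, because both dimensions are nonincreasing in the scale and vanish at scales above 1. As in [1], the weights optimize a computable bound. Here they are applied to all directions generated in a pass.

## 4. Convergence analysis

### 4.1. Length of the cutting game

In this subsection $K$ is a symmetric convex body and $M\ge1$ is an integer, with

$$B\subseteq K\subseteq DB,\qquad \ln\mathcal N(K,1)\le M,\qquad D,M\le N^{1/4}. \tag{6}$$

We first show that, outside a subspace of small dimension, the entropy of $K$ decays at least inversely with the scale.

**Lemma 4.1.** *There are a number $A\in[300M,\,CM\lambda^2]$ and a subspace $V_0$ of dimension at most $18M$ such that*

$$\mathbb Eh_K(\gamma_H)\le A\qquad\text{whenever }H\perp V_0,\ \dim H\le9M .$$

**Proof.** Put $T=9M$. Let $\kappa=C\lambda\ge1$ bound the right side in Lemma 2.3(b), and set $A=8T\kappa\lambda$. Suppose that no $V_0$ exists. We construct subspaces $H_j$, of dimensions $k_j\le T$, and linear maps $\Lambda_j:H_j\to\mathbb R^n$, until $\sum k_j\ge T$.

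At step $j$, the space $\sum_{i<j}(H_i+\Lambda_iH_i)$ has dimension less than $2T$. Hence some $H$ orthogonal to it has $\dim H\le T$ and $\mathbb Eh_K(\gamma_H)>A$. Let $z(\gamma)$ maximize $\gamma\cdot z$ over $K$, and put $\Lambda=\mathbb E[z(\gamma_H)\gamma_H^T]$.

The symmetric part of $\Pi_H\Lambda$ has trace greater than $A$. Since $1+\ln T\le\lambda$, for some $k_j$ its $k_j$ largest eigenvalues are all at least $A/(k_j\lambda)$. Let $H_j$ be the span of their eigenvectors and $\Lambda_j=\Lambda|_{H_j}$. Then all singular values of $\Pi_{H_j}\Lambda_j$ are at least $A/(k_j\lambda)$. Jensen's inequality and Lemma 2.3(b) give $\mathbb E\|\Lambda_j\gamma_{H_j}\|_K\le\kappa$.

Let $H_*=\bigoplus H_j$, of dimension $k\in[T,2T)$. Define $\Lambda_*=k_j\Lambda_j/(4T\kappa)$ on $H_j$. Then $\mathbb E\|\Lambda_*\gamma_{H_*}\|_K\le1/2$, so $\Lambda_*\gamma_{H_*}\in K$ with probability at least $1/2$. The map $\Pi_{H_*}\Lambda_*$ is block triangular, and its determinant has modulus at least $2^k$. Bounding the Gaussian density by its maximum gives

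$$\operatorname{vol}_k(\Pi_{H_*}K)\ge\tfrac12\,2^k(2\pi)^{k/2}>e^M2^k .$$

On the other hand, applying the predictors in (6) to an orthonormal basis of $H_*$ covers $\Pi_{H_*}K$ by at most $e^M$ cubes of side 2. This is a contradiction. □

**Lemma 4.2.** *For each $\beta\in[32,2A]$ there is a subspace $H$ of dimension at most $9M$ with*

$$\ln\mathcal N_{V_0+H}(K,\beta)\le C\lambda A/\beta .$$

**Proof.** Set $k=\lceil A/\beta\rceil$, $m=\lceil9M/k\rceil$ and $r=\beta\sqrt k/28$. Then $16m<\beta$ and $9M\le mk\le N$. Suppose that the assertion fails for a sufficiently large $C$.

Starting from $H=\{0\}$ and $p=0$, we construct $m$ random blocks of $k$ vectors. Before block $j$ we shall have

$$H\perp V_0,\qquad \dim H=(j-1)k<9M,\qquad p\in H,\qquad |p|^2\le3(j-1)r^2 .$$

Use Lemmas 4.1 and 2.3(a) on $\Pi_HK$, and then slice along $p$. This partitions $K$ into at most $Ne^{CA/\beta}$ cells, within each of which

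$$|\Pi_H(z-z')|\le r,\qquad |p\cdot(z-z')|\le r^2 .$$

Some cell has $\mathcal N_{V_0+H}(\cdot,\beta)\ge N^{4k}$, since otherwise $H$ would satisfy the assertion. By Lemma 2.2(a), this cell $(\beta/4)$-shatters an orthonormal tree of depth $k$ orthogonal to $V_0+H$.

Fix a point $z'$ of the cell. Choose a branch by $k$ fair signs, let $z$ be its associated point, and put $w_j=z-z'$. Add $\Pi_Hw_j$ to $p$, and then enlarge $H$ by the vectors of the branch. The value $|p|^2$ grows by at most $3r^2$, as required.

We obtain orthonormal vectors $a_1,\dots,a_{mk}$, signs $\chi_t$, and a point $\bar w=\sum_jw_j/(2m)\in K$. If $a_t$ belongs to block $j$, the final $p$ satisfies $a_t\cdot p=\sum_{i>j}a_t\cdot w_i$. Define

$$s'_t=\frac1{2m}\Big(s_t-a_t\cdot z'+\sum_{i<j}a_t\cdot w_i\Big),$$

with the point $z'$ of block $j$. Both $a_t$ and $s'_t$ depend only on earlier signs, and

$$\chi_t(a_t\cdot\bar w-s'_t)\ge\frac{\beta/4-|a_t\cdot p|}{2m}.$$

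At most $64|p|^2/\beta^2\le mk/4$ indices have $|a_t\cdot p|>\beta/8$. For all other indices the right side exceeds 1.

Consequently, in every outcome, one of the predictors in (6) guesses at least three quarters of the signs by comparing its prediction with $s'_t$. By Hoeffding's inequality, a fixed predictor does so with probability at most $e^{-mk/8}$. This is impossible because $e^{M-mk/8}<1$. □

Put $\beta_j=2^{j+4}$, and let $J$ be the least integer with $\beta_{J+1}\ge2A$. Then $1\le J\le\lambda$. Let $V$ be the sum of $V_0$ and the subspaces given by Lemma 4.2 for $\beta_1,\dots,\beta_J$. We obtain predictor families $\mathcal P_j$ at scales $\beta_j$, for sequences in $B\cap V^\perp$, with

$$\dim V\le CM\lambda,\qquad \sum_{j=1}^J\beta_j(1+\ln|\mathcal P_j|)\le CM\lambda^4 . \tag{7}$$

Lemma 4.1 with $\dim H=1$ also gives

$$|a\cdot z|\le\beta_{J+1}\qquad(a\in B\cap V^\perp,\ z\in K). \tag{8}$$

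To $\theta=(z,\pi_1,\dots,\pi_J)\in K\times\prod_j\mathcal P_j$ assign the random score

$$Z(\theta)=G\cdot z+\sum_j\beta_j\,\xi_j(\pi_j).$$

Here $G$ is a centered Gaussian vector with covariance $\Gamma\succ0$, the $\xi_j(\pi)$ are standard exponential variables, and all are independent. Set $\delta=1/(100\lambda)$.

**Lemma 4.3.** *Let $\Theta$ be a nonempty compact set of such tuples, and let $\varphi(\theta)=v\cdot z+p(\pi_1)$. Suppose that $v^T\Gamma^{-1}v\le1$ and $|\varphi|\le N$ on $\Theta$. Suppose also that*

$$|p(\pi_1)-p(\pi'_1)|\le6\beta_j$$

*whenever $\theta,\theta'\in\Theta$ and $j$ is the largest index with $\pi_j\ne\pi'_j$. Let $\theta_s$ maximize $Z-s\varphi$ over $\Theta$. Then*

$$\mathbb E\max_{\theta\in\Theta,\ \varphi(\theta)\le0}(Z-\delta\varphi)\le\mathbb E\max_\Theta Z-2\delta\,\mathbb E\varphi(\theta_0)+\delta .$$

**Proof.** Each maximum is a convex function of $(G,\xi)$, and its gradient determines the maximizer. The maximizers are therefore almost surely unique. We claim that for $\{s,s'\}=\{0,4\delta\}$ and every Borel set $E\subseteq\Theta$,

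$$\mathbb P(\theta_s\in E)\le2\,\mathbb P(\theta_{s'}\in E)+N^{-3}. \tag{9}$$

First change the coefficient of $p$. Suppose that the old maximizer has predictors $(\pi_j)$, and raise each $\xi_j(\pi_j)$ by $24\delta$. Against a competitor whose largest differing index is $j$, the maximizer gains at least $24\delta\beta_j$. The change of coefficient costs it at most the same amount, so it remains a maximizer. The translation multiplies the exponential density by $e^{-24\delta J}$. Summing over the tuples $(\pi_j)$, the old probability is at most $e^{0.24}$ times the new one.

Next, changing the coefficient of $v\cdot z$ translates $G$ by a vector of $\Gamma^{-1}$-norm at most $4\delta$. The likelihood ratio is at most $\exp(12\delta\sqrt\lambda+8\delta^2)\le e^{0.05}$ outside an event of probability at most $e^{-9\lambda/2}$. This proves (9).

Write $f=\varphi(\theta_{4\delta})$ and let $\varphi(\theta)\le0$. If $f>0$, then

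$$(Z-\delta\varphi)(\theta)\le(Z-4\delta\varphi)(\theta)\le\max Z-4\delta f .$$

If $f\le0$, then

$$(Z-\delta\varphi)(\theta)=\tfrac34Z(\theta)+\tfrac14(Z-4\delta\varphi)(\theta)\le\max Z-\delta f .$$

In both cases the bound is $\max Z-\delta(4f_+-f_-)$. Integrating (9) over the level sets of $\varphi_+$ and $\varphi_-$ gives

$$\mathbb E(4f_+-f_-)\ge2\,\mathbb E\varphi(\theta_0)-3N^{-2},$$

and the lemma follows. □

**Theorem 4.1.** *Under (6), the player can win the cutting game on $K$ with margin 200 in at most $CM\lambda^5$ rounds.*

**Proof.** Call a set of survivors *$j$-safe* if the player cannot force it to be empty within $j$ rounds. Suppose that $K$ is $T$-safe, where $T=\lceil C_1M\lambda^5\rceil$ and $C_1$ is a large absolute constant. We construct a play of length $T$ and derive a contradiction.

*A short list of cuts.* Let $S$ be $(j+1)$-safe. For every $x\in K$ there is a function $\ell(z)=a\cdot(z-x)+200$, with $|a|=1$, such that $S\cap\{\ell\le0\}$ is $j$-safe. By compactness, finitely many such functions have maximum at least 199 on $K$. By the minimax theorem, a convex combination of them is at least 199 on $K$.

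Draw $m=\lceil(2D+200)^2\rceil$ independent samples from this combination. The expected uniform error of their average on $K$ is at most $(2D+200)/\sqrt m\le1$. Hence there is a list of $m$ such cuts whose average is at least 198 on $K$. Note that $Tm\le N$ for large $N$.

*The state.* We maintain a covariance $\Gamma$ and a sequence of vectors in $B\cap V^\perp$. Initially the sequence is empty and

$$\Gamma=N^{-2}\big(\Pi_V+n^{-1}\Pi_{V^\perp}\big).$$

Let $\Theta$ consist of the tuples in which $z$ is a survivor and each $\pi_j$ follows $z$ at scale $\beta_j$ along the sequence. Put $\Phi=\mathbb E\max_\Theta Z$. Initially $\Phi\le CM\lambda^4$ by (7). While there are survivors and the sequence has length at most $N$, the set $\Theta$ is nonempty and $\Phi\ge0$.

*One round.* Let $W=\Gamma+\Pi_{V^\perp}$. For the normal $a$ of each cut in the list, define

$$w=\min\{1,(a^TW^{-1}a)^{-1/2}\},\qquad v=w\Gamma W^{-1}a,\qquad a'=w\Pi_{V^\perp}W^{-1}a .$$

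Then $wa=v+a'$ and $v^T\Gamma^{-1}v+|a'|^2\le1$.

Append all $m$ vectors $a'$ to the sequence. This shrinks $\Theta$ and cannot increase $\Phi$. Let $c\in K$ be the mean of the $z$-component of the maximizer of $Z$ on the reduced set. Choose a cut $\ell$ from the list with $\ell(c)\ge198$.

Let $\pi_1[a']$ denote the prediction made at the vector $a'$ of this cut, and set

$$\varphi(\theta)=v\cdot z+\pi_1[a']+w\ell(0)-32 .$$

Since $\beta_1=32$, we have $w\ell(z)-64\le\varphi(\theta)\le w\ell(z)$ on $\Theta$.

If $j$ is the largest index at which the predictors of two tuples differ, then $|a'\cdot(z-z')|\le2\beta_{j+1}$. For $j<J$ this holds because they share $\pi_{j+1}$, and for $j=J$ it follows from (8). Their values of $\pi_1[a']$ thus differ by at most $6\beta_j$. So Lemma 4.3 applies, and $\mathbb E\varphi(\theta_0)\ge198w-64$.

Now apply the cut. All remaining tuples have $\varphi\le w\ell\le0$.

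If $w\ge1/2$, call the round *ordinary* and keep $\Gamma$. Since $Z\le Z-\delta\varphi$ on the remaining tuples, Lemma 4.3 shows that $\Phi$ decreases by at least $69\delta$.

If $w<1/2$, call the round a *dilation*, and replace $\Gamma$ by

$$\Gamma+\eta^2w^2aa^T,\qquad \eta=\frac{\delta}{3\sqrt\lambda}.$$

Up to a term of mean zero that does not depend on $\theta$, this adds $\eta\zeta w\ell(z)$ to the score, where $\zeta$ is an independent standard Gaussian variable. On the remaining tuples,

$$\eta\zeta w\ell(z)\le-\delta\varphi(\theta)+\eta N(|\zeta|-3\sqrt\lambda)_+ .$$

The last term has mean at most $\delta$. By Lemma 4.3, $\Phi$ increases by at most $130\delta$.

*Counting rounds.* Let $t$ be the number of dilations and $f=\dim V$. Each dilation multiplies $\det W$ by $1+\eta^2$, so

$$\ln\det W\ge-2f\lambda+t\eta^2/2 .$$

The determinant of $W$ is at most the product of the determinants of its diagonal blocks on $V$ and $V^\perp$. Since $w<1/2$ in every dilation,

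$$\ln\det W\le f\lambda+\operatorname{tr}(\Pi_{V^\perp}\Gamma)\le f\lambda+1+t\eta^2/4 .$$

Hence $t\le CM\lambda^5$. Finally, $\Phi\ge0$ gives

$$69\delta(T-t)\le CM\lambda^4+130\delta t .$$

Thus $T\le CM\lambda^5$ with $C$ independent of $C_1$, a contradiction for large $C_1$. □

### 4.2. The residual of Algorithm 3.1

From now on $N=\lceil(C_0/\omega)^8\rceil$ with a large absolute constant $C_0$, so that $\lambda\le C\ln(2/\omega)$.

Let $\mathcal A=F/2+N_\Omega$. Call $(u,v)$ an *$\alpha$-pair* if

$$(g-v)\cdot(y-u)\ge-\alpha\qquad\forall y\in\Omega,\ g\in\mathcal A(y).$$

In (5), the projection inequality gives $v+d^k\in\mathcal A(y^k)$. Moreover,

$$|d^k-e^k|\le\tfrac12|y^k-P_\Omega x^k|\le\tfrac12|e^k|,$$

and squaring yields

$$2\,d^k\cdot e^k\ge|d^k|^2+\tfrac34|e^k|^2 . \tag{10}$$

**Lemma 4.4.** *Each pass through S1 and S2 with radius $r$ produces an $r^2$-pair $(u',v')$ with $h_{K_*}(v'-v)\le10r$.*

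**Proof.** If $\ell_k(z)\ge r^2/2$, then (10) shows that $d^k\ne0$ and

$$d^k\cdot(x^k-z)\ge\tfrac12r^2+\tfrac12|d^k|^2\ge r|d^k| .$$

Such a point survives round $k$. Since no point survives all rounds, the minimax theorem gives

$$\sum_k\mu_k\ell_k(z)\le r^2/2\qquad\forall z\in u+rK_* . \tag{11}$$

Let a bar denote the average with weights $\mu_k$, so that $v'-v=\bar d$.

In the first pass, $v=0$ and $u+rK_*\supseteq u^*+(r/2)K_*$. Monotonicity gives $d^k\cdot(y^k-u^*)\ge0$, so (11) yields $h_{K_*}(\bar d)\le r$.

In a later pass, $(u,v)$ is a $9r^2$-pair by induction. Then $d^k\cdot(y^k-u)\ge-9r^2$, and (11) yields $h_{K_*}(\bar d)\le10r$. In both cases $|\bar d|\le2r/3$, because $K_*\supseteq15B$.

Taking $z=\bar x$ in (11) gives

$$\sum_k\mu_kd^k\cdot(y^k-u')\le\tfrac12r^2-\tfrac14|\bar e|^2+\bar d\cdot\bar e\le\tfrac12r^2+|\bar d|^2\le r^2 .$$

For $g\in\mathcal A(y)$, monotonicity gives

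$$0\le\sum_k\mu_k(g-v-d^k)\cdot(y-y^k)=(g-v')\cdot(y-u')+\sum_k\mu_kd^k\cdot(y^k-u').$$

The last two displays show that $(u',v')$ is an $r^2$-pair. □

**Lemma 4.5.** *There is an absolute constant $C_*\ge1$ such that Algorithm 3.1 returns $g\in F(y)+N_\Omega(y)$ with $\|g\|\le C_*\omega$, using at most $C\Delta(\omega)\lambda^7$ evaluations.*

**Proof.** Let $K=200K_*=X/(12\rho)+Y/(12\sigma)+3000B$. By (3), (4) and Lemma 2.2(a),

$$\ln\mathcal N(K,1)\le\ln\mathcal N(X,4\rho)+\ln\mathcal N(Y,4\sigma)+\ln\mathcal N(3000B,\tfrac13)\le C\lambda\Delta(\omega).$$

Since $\Delta(\omega)\le1+2/\omega$ and $K\subseteq(C/\omega)B$, condition (6) holds. By Theorem 4.1, each pass uses at most $C\Delta(\omega)\lambda^6$ evaluations. There are at most $C\lambda$ passes.

By Lemma 4.4, a pass changes $v$ by at most $24000\sigma r$ in the norm $\|\cdot\|$. The radii sum to at most $7200\rho$, so $\|v\|\le C\omega$ at the end.

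The final $(u,v)$ is an $\omega^2$-pair, so the last use of (5) has $d\cdot e\le\omega^2$. By (10), $\|d\|\le|d|\le\sqrt2\,\omega$. □

### 4.3. Optimality

In general $X$ and $Y$ are large in different directions. The next lemma finds directions in which both are large.

**Lemma 4.6.** *Let $\rho,\sigma\ge\omega/2$, and let $b,q,k$ be positive integers with*

$$\operatorname{sfat}(X,\rho)\ge k,\qquad \operatorname{sfat}(Y,\sigma)\ge k,\qquad 2^k\ge N^{16bq}.$$

*Consider any rule that determines $x_t\in\mathbb R^n$ from $a_1,\dots,a_{t-1}$. Then there are orthonormal $a_1,\dots,a_q$ and points $z\in X$, $w\in Y$ such that, for all $t\le q$,*

$$a_t\perp x_1,\dots,x_t,\qquad a_t\cdot z\ge\frac{\sqrt b\,\rho}{12},\qquad a_t\cdot w\ge\frac{\sqrt b\,\sigma}{12}.$$

**Proof.** Run two copies of the rule, labelled $+1$ and $-1$, each with a pending point. Maintain sets $S\subseteq X$ and $S'\subseteq Y$, and an orthonormal system along which both are thin. Thinness and covering numbers refer to scale $\rho/2$ for $S$ and scale $\sigma/2$ for $S'$. Initially $S=X$ and $S'=Y$, and both covering numbers are at least $2^k$ by Lemma 2.2(b).

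A *move* consists of three operations, each using Lemma 2.1.

1. Extend the system so that its span contains both pending points, and make both sets thin along the new vector. One vector suffices, because the pending points start equal and change one at a time.
2. Split $S$ along a new vector $g$, and keep a part on which $|g\cdot z|\ge\rho/8$. Make $S'$ thin along $g$, and add $g$ to the system.
3. Split $S'$ along a new vector $g'$, and keep a part on which $|g'\cdot w|\ge\sigma/8$. Make $S$ thin along $g'$, and add $g'$ to the system.

A move divides each covering number by at most $N^8$ and adds at most three vectors. As $6bq\le k\le N$, we can make $2bq$ moves.

After a move, project one point of $S$ and one point of $S'$ onto $\operatorname{span}\{g,g'\}$, obtaining $p$ and $p'$. Choose $s=\pm1$ with $s\,p\cdot p'\ge0$, and let $e$ be the unit bisector of $p$ and $sp'$. Then $e\cdot p\ge\rho/(8\sqrt2)$ and $s\,e\cdot p'\ge\sigma/(8\sqrt2)$. By thinness,

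$$e\cdot z\ge\rho/12\quad(z\in S),\qquad s\,e\cdot w\ge\sigma/12\quad(w\in S').$$

Credit $e$ to copy $s$. When a copy has collected $b$ new vectors, give it their sum divided by $\sqrt b$ as its next $a_t$, and compute its next pending point.

After $2bq$ moves, some copy $s$ has received $q$ vectors. Take any $z$ in the final $S$ and any $w$ in the final $sS'\subseteq Y$. □

**Lemma 4.7.** *If $b$ is a positive integer and $0<\varepsilon<b\omega/288$, then*

$$\Delta(\omega)\le Cb\lambda\,(1+Q_0(\varepsilon)).$$

**Proof.** We may assume that $k=\lceil(\Delta(\omega)-1)/2\rceil\ge1$. Choose $\rho$ with

$$\operatorname{sfat}(X,\rho)\ge k>\operatorname{sfat}(X,2\rho),$$

and put $\sigma=\omega/(2\rho)$. The definition of $\Delta$ gives $\operatorname{sfat}(Y,\sigma)\ge k$. In particular, $\rho,\sigma\in[\omega/2,1]$.

Let $q=1+Q_0(\varepsilon)$ and suppose that $2^k\ge N^{16bq}$. We construct an instance on which an optimal method fails, counting its output as its $q$th query.

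Put $\tau=\sqrt b\,\rho/12$. For orthonormal $a_1,\dots,a_q$, let $\mu(x)$ solve the variational inequality on $\{\mu\ge0:\sum_i\mu_i=\tau\}$ with mapping

$$c_i(\mu)=a_i\cdot x+\sum_{j\le i}\mu_j-\sum_{j>i}\mu_j .$$

Its matrix is the identity plus a skew-symmetric matrix, so the solution is unique. Define $\Psi(x)=-\sum_i\mu_i(x)a_i$. Adding the inequalities for two points gives

$$(\Psi(x)-\Psi(x'))\cdot(x-x')\ge|\Psi(x)-\Psi(x')|^2 . \tag{12}$$

Suppose that $a_i\cdot x=0$ for all $i\ge t$. Pad the solution of the problem on the first $t$ indices with zeros. It has $c_i=\tau$ for every $i\ge t$, so it solves the full problem. Hence $\Psi(x)$ depends only on $a_1,\dots,a_t$. Also $\mu\cdot c\le\tau c_t$, which reads

$$|\Psi(x)|^2-\Psi(x)\cdot x\le\tau^2 . \tag{13}$$

Apply Lemma 4.6 to the rule obtained by answering the $t$th query with the problem on the first $t$ indices. Then all answers equal $\Psi(x_t)$. Since $-\Psi(x_t)\cdot z\ge\tau^2$, (13) gives

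$$\Psi(x_t)\cdot(x_t-z)\ge|\Psi(x_t)|^2 .$$

Together with (12), this says that the map $x_t\mapsto x_t-2\Psi(x_t)$, $z\mapsto z$ is nonexpansive. By Kirszbraun's theorem it has a nonexpansive extension $T:\mathbb R^n\to\mathbb R^n$.

The mapping $F=(I-T)/2$ is co-coercive with modulus 1, vanishes at $z\in X$, and reproduces all the answers. Yet for every $t$,

$$\|F(x_t)\|\ge-\Psi(x_t)\cdot w\ge\frac{\tau\sqrt b\,\sigma}{12}=\frac{b\omega}{288}>\varepsilon .$$

Therefore $2^k<N^{16bq}$, which proves the lemma. □

**Theorem 4.2.** *There is an absolute constant $C$ such that (2) holds for every $n$, all origin-symmetric convex bodies $X,Y\subseteq B$, and every $\varepsilon\in(0,1]$. Algorithm 3.1 with $\omega=\varepsilon/C_*$ attains the upper bound.*

**Proof.** Lemma 4.7 with $\omega=\varepsilon$ and $b=289$ gives the first inequality, and the second is immediate.

Write $l=\ln(2/\varepsilon)$ and fix a constant $\kappa\ge1$. Apply Lemma 4.7 with $\omega=\varepsilon/\kappa$ and $b>288\kappa C_*$, and then Lemma 4.5 with $\omega=\varepsilon$. This gives

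$$\Delta(\varepsilon/\kappa)\le C_\kappa l\,(1+Q_0(C_*\varepsilon))\le C'_\kappa l^8\Delta(\varepsilon). \tag{14}$$

Take $\kappa=C_*$ and apply Lemma 4.5 with $\omega=\varepsilon/C_*$. □

## 5. Examples and consequences

Here $\approx$ and $\lesssim$ suppress absolute constants and powers of the logarithm of the normalized accuracy.

### 5.1. Explicit rates

Let $K\subseteq B$ be a symmetric convex body and $\rho\le1$. By Lemma 2.2, $\operatorname{sfat}(K,\rho)\lesssim1+m$, where $m\le n$ is the largest depth of an orthonormal tree that $K$ $(\rho/8)$-shatters.

Generate the signs of this tree by $\chi_t=\operatorname{sign}(a_t\cdot\gamma)$, with $\gamma$ standard Gaussian in $\mathbb R^n$. Then $\mathbb E[\gamma\mid\chi]=\sqrt{2/\pi}\sum_t\chi_ta_t$, so (3) and Jensen's inequality give

$$\operatorname{sfat}(K,\rho)\lesssim1+\min\{n,\ \rho^{-2},\ \mathbb Eh_K(\gamma)/\rho\}.$$

For a Euclidean bound on the initial error and any stopping norm, it follows that

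$$Q(\varepsilon)\lesssim1+(\mathbb E\|\gamma\|/\varepsilon)^{2/3}.$$

For the $\ell_1$ ball, Burkholder's inequality gives $\mathbb E\|\sum_t\chi_ta_t\|_p^p\le(Cp)^pm$ for $p\ge2$. Taking $p=2+\ln m$ in (3) shows that $m\lesssim1/\rho$, independently of $n$.

Conversely, if $K$ contains a $k$-dimensional cube of half-side $\rho$, then $\operatorname{sfat}(K,\rho)\ge k$. We use coordinate cubes in the $\ell_1$ and $\ell_2$ balls, and cubes of block-constant vectors in the $\ell_\infty$ ball. In the nuclear-norm ball of $r\times r$ matrices, we use part of one row, or $j$ full rows with $\rho j\sqrt r\le1$; for this ball $\mathbb Eh_K(\gamma)\le2\sqrt r$. Theorem 4.2, after rescaling in the fourth row, now gives the following.

| Initial error at most 1 in | Stopping norm | $1+Q(\varepsilon)\approx$ |
|---|---|---|
| $\ell_2$ | $\ell_2$ | $\min\{n,\ \varepsilon^{-1}\}$ |
| $\ell_2$ | $\ell_\infty$ | $\min\{n,\ \varepsilon^{-2/3}\}$ |
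| $\ell_1$ | $\ell_\infty$ | $\min\{n,\ \varepsilon^{-1/2}\}$ |
| $\ell_\infty$ | $\ell_\infty$ | $\min\{n,\ n^{1/3}\varepsilon^{-2/3}\}$ |
| Frobenius norm, $r\times r$ | spectral norm | $\min\{r^2,\ r^{1/3}\varepsilon^{-2/3},\ \varepsilon^{-1}\}$ |

### 5.2. Linear combinations alone are not enough

When $\Omega=\mathbb R^n$ and $u^0=0$, the method of [1] and the anchored methods satisfy

$$u^k\in\operatorname{span}\{F(u^0),\dots,F(u^{k-1})\}.$$

No such method attains the second row of the table. To see this, we rotate the example of [6].

Let $e_1$ be the first coordinate vector, and choose an orthonormal basis $w_0,\dots,w_{n-1}$ with sum $\sqrt n\,e_1$. Define $Uw_i=w_{i+1}$ for $i<n-1$ and $Uw_{n-1}=-w_0$. The mapping $F(u)=(I-U)(u-e_1)/2$ is co-coercive with modulus 1, and $F(0)=-w_0/\sqrt n$.

By induction, $u^k\in\operatorname{span}\{w_i:i<k\}$ for $k<n$. Since $e_1\cdot(w_i-w_{i+1})=0$, the first coordinate of $F(u^k)$ is exactly $-1/n$. So these methods need order $1/\varepsilon$ evaluations in the maximum norm as well.

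### 5.3. Unknown constants

Suppose that a solution lies in $u^0+RX$, but only positive lower bounds $L_0\le L$ and $R_0\le R$ are known. Run the rescaled algorithm with the guesses $(2^iL_0,2^jR_0)$, $i,j\ge0$, in order of increasing $i+j$.

Every run terminates within its budget, because the cutting strategy wins against any replies. Every run also returns a valid inclusion $g\in F(y)+N_\Omega(y)$, so (1) can be tested. A correct pair of guesses, with product at most $4LR$, occurs within $O(\ln^2(4LR/(L_0R_0)))$ runs. By (14), not knowing the co-coercivity modulus or the initial error costs only this factor and a further polylogarithmic one.

### 5.4. Convex minimization

Let $Q_1(\varepsilon)$ be the deterministic complexity of minimizing over $X$, to accuracy $\varepsilon$, a convex function that is 1-Lipschitz on $\mathbb R^n$ in the Euclidean norm. The oracle returns a value and a subgradient.

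**Corollary 5.1.** *For every origin-symmetric convex body $X\subseteq B$ and $0<\varepsilon\le1$,*

$$1+Q_1(\varepsilon)\approx1+\operatorname{sfat}(X,\varepsilon).$$

**Proof.** Apply Theorem 4.1 to $X/(8\omega)+B$ and rescale. The game on $X+8\omega B$ with margin $1600\omega$ ends within $C\lambda^6(1+\operatorname{sfat}(X,\omega))$ rounds. Query the point of $X$ nearest to each proposal and reply with the normalized subgradient, stopping if it is zero. If all queries had error above $1608\omega$, a minimizer would survive. This bounds $Q_1(1608\omega)$.

For the converse, use Lemma 4.6 with $Y=X$ and $\rho=\sigma=\omega$. Put $\tau=\sqrt b\,\omega/12$ and

$$f(x)=\max_{i\le q}\Big(-a_i\cdot x-\frac{i\tau}{2q}\Big).$$

At $x_t$ the terms with $i>t$ are inactive. Moreover $f(x_t)\ge-\tau/2$, while $f(z)\le-\tau$. Hence $\operatorname{sfat}(X,\omega)\le Cb\lambda(1+Q_1(\varepsilon))$ whenever $\varepsilon<\tau/2$. The argument used for (14) removes the constant factors in the scales. □

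## 6. Conclusion

For monotone, Euclidean-Lipschitz variational inequalities, the deterministic evaluation complexity is determined up to logarithms by two sequential dimensions. One belongs to the bound on the initial error and the other to the stopping test. Co-coercivity does not change the answer, whereas the stopping norm can change its exponent.

We have not optimized the logarithmic factors, and the lower bound does not cover randomized methods. We also make no claim that the cutting strategy in Algorithm 3.1 can be computed efficiently. Finding an efficient strategy for general bodies remains open.

## References

[1] X. Yan, D. Han, W. Sun, A modified projection method with a new direction for solving variational inequalities, Applied Mathematics and Computation 211 (2009) 118–129.

[2] M. Li, L.Z. Liao, X.M. Yuan, A modified projection method for co-coercive variational inequality, European Journal of Operational Research 189 (2008) 310–323.

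[3] F. Lieder, On the convergence rate of the Halpern-iteration, Optimization Letters 15 (2021) 405–418.

[4] T. Yoon, E.K. Ryu, Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm, ICML, 2021.

[5] J. Diakonikolas, Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities, COLT, 2020.

[6] J. Park, E.K. Ryu, Exact optimal accelerated complexity for fixed-point iterations, ICML, 2022.

[7] U. Jang, E.K. Ryu, Higher-order derivatives do not accelerate the computation of fixed points, arXiv:2607.05947, 2026.

[8] C. Guzmán, Open problem: The oracle complexity of smooth convex optimization in nonstandard settings, COLT, 2015.

[9] B. Bullins, C. Guzmán, D. Martínez-Rubio, M. Molina, The first-order oracle complexity of Lipschitz convex optimization in nondual settings, arXiv:2609.20687, 2026.

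[10] D. Martínez-Rubio, B. Bullins, C. Guzmán, M. Molina, Near-optimal acceleration for smooth $\ell_p/\ell_q$ nondual convex first-order oracle optimization, arXiv:2609.21880, 2026.

[11] T. Loginov, A. Gasnikov, Y. Dorn, A. Shestakov, N. Tupitsa, O. Osmanov, D. Dvinskikh, The complexity of convex optimization with mismatched geometry, arXiv:2609.32910, 2026.

[12] A. Rakhlin, K. Sridharan, A. Tewari, Sequential complexities and uniform martingale laws of large numbers, Probability Theory and Related Fields 161 (2015) 111–153.

[13] S. Ben-David, D. Pál, S. Shalev-Shwartz, Agnostic online learning, COLT, 2009.

[14] V.D. Milman, G. Pisier, Gaussian processes and mixed volumes, Annals of Probability 15 (1987) 292–304.

[15] G. Pisier, The Volume of Convex Bodies and Banach Space Geometry, Cambridge University Press, 1989.

[16] A. Kalai, S. Vempala, Efficient algorithms for online decision problems, Journal of Computer and System Sciences 71 (2005) 291–307.

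[17] J. Abernethy, Y.H. Jung, C. Lee, A. McMillan, A. Tewari, Online learning via the differential privacy lens, NeurIPS, 2019.

[18] P. Tseng, A modified forward-backward splitting method for maximal monotone mappings, SIAM Journal on Control and Optimization 38 (2000) 431–446.

[19] A. Nemirovski, S. Onn, U.G. Rothblum, Accuracy certificates for computational problems with convex structure, Mathematics of Operations Research 35 (2010) 52–78.

[20] R.S. Burachik, C.A. Sagastizábal, B.F. Svaiter, ε-Enlargements of maximal monotone operators: theory and applications, in: Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods, Kluwer, 1999, pp. 25–43.

[21] A.S. Nemirovsky, D.B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, 1983.
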